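\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\MP}{\mathrm{MP}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\clip}{clip}

\title{What Kronecker Factorization Misses in the\\ Bulk Curvature of Wide Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
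\maketitle

\begin{abstract}
Kronecker-factored optimizers such as KFAC and K-BFGS treat the activations of a layer and its back-propagated derivatives as independent. We identify the error of this step for nonlinear networks of any fixed depth, when all channel counts, including that of the input, grow proportionally. The inputs are bounded Lipschitz functions of Gaussian noise with finite-range spatial dependence. The weights are arbitrary, subject to norm bounds and two moment conditions.

We prove that the Gauss--Newton matrix equals its independence approximation plus one \emph{exchange term}, built from transposed Kronecker products of cross-moments. The remainder tends to zero outside a vanishing fraction of directions, uniformly in the image size. For one output, squared loss, bounded image size and a sample size at least proportional to the number of weights, we also determine the bulk spectrum of the empirical Gauss--Newton matrix. This holds simultaneously for all admissible weights, even if they were fitted to the same data.

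The exchange term vanishes for bias-free networks with odd activations on symmetric data. Weight sharing averages it away on large stationary images when the readout is dense and random. In contrast, for one ReLU layer with average pooling on truncated white noise, no Kronecker product is asymptotically exact. For fully-connected networks with one output, each corrected layer block can be inverted at the same order of cost as in KFAC.
\end{abstract}

\section{Introduction}

Second-order methods for deep neural networks cannot afford to store or invert a full curvature matrix. A common remedy keeps one block per layer and replaces it by a Kronecker product $A\otimes G$. Here $A$ is a second moment of the inputs of the layer, and $G$ describes the curvature with respect to its outputs. This is the basis of KFAC \citep{martens2015,grosse2016}, KFRA \citep{botev2017} and the quasi-Newton method K-BFGS \citep{goldfarb2020,ren2021}.

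For convolutional neural networks (CNNs), \citet{ren2021} show that the Hessian of a layer at one data-point is a sum of Kronecker products, one for each pair of spatial locations. To reach a single product, they drop the terms that couple different locations. They then replace averages of products by products of averages, first over locations and then over the data. The last step treats activations and derivatives as independent, and all of the above methods use it. However, both quantities are functions of the same input. Whether these methods approximate a second-order step therefore depends on what this step discards.

The factorization is exact for deep linear networks with squared loss \citep{bernacchia2018}, including some with weight sharing \citep{eschenhagen2023}. Much less is known for nonlinear networks. \citet{martens2015} express the error through third and fourth cumulants, without showing that these are small. A recent preprint \citep{algebraic2026} splits the error algebraically into covariance and cross-position terms. \citet{wu2020} state the factorization as a ``decoupling conjecture'' and analyze the top eigenspace for random two-layer networks. \citet{karakida2020} compare the training dynamics of exact and approximate natural gradient methods at infinite width and fixed sample size. \citet{benzing2022} reports that KFAC and exact second-order updates differ substantially in practice.

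A related line of work computes curvature spectra at random initialization. \citet{pennington2018} treat one hidden layer, and \citet{fan2020} treat any depth when the sample size is proportional to the width. For the empirical curvature of a one-output network to have rank comparable to its order, the sample size must instead be quadratic in the width. In that regime, \citet{benigni2025} found the spectrum of the neural tangent kernel of a random two-layer network.

\subsection{Our Contributions}

We study CNNs of fixed depth whose channel counts are all of order $n$, under Assumptions~\ref{as:data}--\ref{as:reg} below. These allow ReLU activations, include fully-connected networks, and do not require random weights.

First, we show that the Gauss--Newton matrix is asymptotically $K+S$, where $K$ is the independence approximation and $S$ is an explicit exchange term (Theorem~\ref{thm:main}). The result covers the blocks between different layers, and its error bound does not depend on the image size. Thus the bulk of a matrix with $\Theta(n^4)$ entries is determined by second moments of activations and derivatives.

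Second, for images of bounded size and $\Omega(n^2)$ data-points, we determine the bulk spectrum of the empirical Gauss--Newton matrix, with or without a Kronecker preconditioner (Theorem~\ref{thm:sample}). The statement is uniform over the weights, so it applies to every admissible iterate of any training algorithm. To our knowledge, neither result was known for deep nonlinear networks, even at initialization.

Third, we give two situations in which the exchange term disappears (Theorem~\ref{thm:yes}). In one of them, the single product used by \citet{ren2021} is asymptotically exact for the last convolutional layer of a ReLU network. We also give a simple ReLU model in which no choice of Kronecker factors is asymptotically exact (Theorem~\ref{thm:no}).

Finally, for fully-connected networks with one output, we compute the spectrum that KFAC preconditioning leaves behind, and we invert the corrected block in closed form (Theorem~\ref{thm:fc}).

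All of these results concern the bulk of the spectrum. They leave $o(n^2)$ directions uncontrolled, and these may include the leading eigenvectors.

The main tool is an approximate version of the formula of \citet{isserlis1918} for arbitrary Lipschitz images of a Gaussian vector (Lemma~\ref{lem:wick}). Its proof uses the Gaussian covariance identity \citep{houdre1995}, in the spirit of Stein kernel arguments \citep{chatterjee2009,courtade2019}. A related phenomenon for log-concave vectors is studied by \citet{jiang2020}. Our data model follows \citet{seddik2020}. The finite-sample argument combines a theorem of \citet{bai2008} with the concentration method of \citet{guionnet2000}. All proofs are in the Appendix.

\section{Structure of the Curvature in Wide CNNs}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A number $\kappa\ge1$ is fixed throughout. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

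\subsection{The Network and the Data}

The set $\cT$ of spatial locations is a two-dimensional torus (circular padding) or a rectangle (zero padding, where all signals vanish outside $\cT$). Filter offsets range over $\Delta=\{-R,\dots,R\}^2$. The input $x=(x_t)_{t\in\cT}$ has $n_0$ channels, and layer $l=1,\dots,L$ has $n_l$ output channels. Starting from $y^0=x$, the network computes
\[
a^l_t=(y^{l-1}_{t+\delta})_{\delta\in\Delta},\qquad
h^l_t=W_la^l_t+b_l,\qquad y^l_t=\sigma(h^l_t),\qquad
\phi(x)=|\cT|^{-1/2}\sum_{t\in\cT}v_t^\top y^L_t .
\]
Here $W_l=(W_{l,\delta})_{\delta\in\Delta}$ holds the filters and $v=(v_t)$ is the readout. Average pooling is the case where $v_t$ does not depend on $t$. Fully-connected networks are the case $|\cT|=1$, $R=0$. Another normalization of $\phi$ would only rescale the matrices below. Back-propagation computes
\begin{equation}\label{eq:back}
e^L_t=v_t,\qquad g^l_t=\sigma'(h^l_t)\odot e^l_t,\qquad
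e^{l-1}_t=\sum_{\delta\in\Delta}W_{l,\delta}^\top g^l_{t-\delta},
\end{equation}
and the gradient of $\phi$ with respect to $\vect(W_l)$ is $|\cT|^{-1/2}\sum_ta^l_t\otimes g^l_t$.

\begin{assumption}\label{as:data}
The input is a function of a standard Gaussian vector $\xi$ of any dimension. Each pixel $x_t$ is $\kappa$-Lipschitz in $\xi$ and satisfies $\|x_t\|\le\kappa\sqrt n$. Pixels at $\ell_\infty$-distance greater than $\kappa$ depend on disjoint sets of coordinates of $\xi$.
\end{assumption}

\begin{assumption}\label{as:net}
We have $L,R\le\kappa$, and $n\le n_l\le\kappa n$ for $l=0,\dots,L$. Moreover $\|W_l\|\le\kappa$ and $\|b_l\|,\|v_t\|\le\kappa\sqrt n$. The activation $\sigma$ is $\kappa$-Lipschitz, $|\sigma(0)|\le\kappa$, and $\sigma'$ is $\kappa$-Lipschitz on each open half-line. If $\sigma$ has a kink at $0$, then $\sigma'(0)$ is any fixed number in $[-\kappa,\kappa]$.
\end{assumption}

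\begin{assumption}\label{as:reg}
For every layer $l$,
\[
\text{a)}\ \ \frac1{|\cT|n_l}\sum_{t,i}\E\,(e^l_{t,i})^4\le\kappa,
\qquad\qquad
\text{b)}\ \ \frac1{|\cT|n_l}\sum_{t,i}\E\,\big(|h^l_{t,i}|+1/n\big)^{-1/2}\le\kappa .
\]
\end{assumption}

Assumption~\ref{as:data} covers bounded outputs of a Lipschitz convolutional generator. Its last condition is empty for images of diameter at most $\kappa$. Assumption~\ref{as:reg} says that the back-propagated signal is not carried by a few neurons, and that the pre-activations do not accumulate at the kink.

For example, take any filters with $\|W_l\|\le\kappa$. Draw the biases independently and uniformly from $[-1,1]$, and let the readout consist of independent uniform signs, with or without pooling. Then $e^l_{t,i}$ is a linear form of norm at most $C$ in these signs, and $h^l_{t,i}$ has a bounded density. Both averages in Assumption~\ref{as:reg} therefore have expectation at most $C$. By Markov's inequality, the assumption holds with constant $C/\epsilon$, with probability at least $1-\epsilon$.

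\subsection{The Direct and Exchange Terms}

Let $p=|\Delta|\sum_ln_ln_{l-1}=\Theta(n^2)$ be the number of filter weights. For two inputs $x,x'$, define
\[
u(x,x')=\Big(|\cT|^{-1/2}\sum_{t\in\cT}a^l_t(x)\otimes g^l_t(x')\Big)_{l=1}^L\in\R^p .
\]
This vector combines the forward pass of $x$ with the backward pass of $x'$, and $u(x,x)=\nabla\phi(x)$. For independent copies $x,x'$ of the input, put
\begin{equation}\label{eq:FKS}
F=\E\,u(x,x)u(x,x)^\top,\qquad
K=\E\,u(x,x')u(x,x')^\top,\qquad
S=\E\,u(x,x')u(x',x)^\top .
\end{equation}

The matrix $F$ is the Gauss--Newton matrix of the squared loss, and also the Fisher matrix. For ReLU networks, its diagonal blocks are the averaged layer Hessians of \citet{ren2021}. We call $K$ the \emph{direct term}: it is the result of treating activations and derivatives as independent. We call $S$ the \emph{exchange term}. It is symmetric, and $2(K\pm S)$ is the second moment of $u(x,x')\pm u(x',x)$. Hence
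\begin{equation}\label{eq:order}
-K\preceq S\preceq K .
\end{equation}

Let $F^l,K^l,S^l$ be the diagonal blocks for layer $l$. Omitting the layer index on the factors, define
\[
A_{t,t'}=\E\,a_ta_{t'}^\top,\qquad G_{t,t'}=\E\,g_tg_{t'}^\top,\qquad B_{t,t'}=\E\,g_ta_{t'}^\top .
\]
Expanding \eqref{eq:FKS} gives
\begin{equation}\label{eq:blocks}
K^l=\frac1{|\cT|}\sum_{t,t'}A_{t,t'}\otimes G_{t,t'},\qquad
S^l\vect(V)=\vect\Big(\frac1{|\cT|}\sum_{t,t'}B_{t,t'}V^\top B_{t',t}\Big).
\end{equation}
The exchange term acts on $V^\top$, whereas a Kronecker product acts on $V$. The usual single-product approximation of $F^l$ is
\begin{equation}\label{eq:kfac}
A\otimes G,\qquad A=\frac1{|\cT|}\sum_tA_{t,t},\qquad G=\frac1{|\cT|}\sum_tG_{t,t}.
\end{equation}

We compare $q\times q$ matrices through the singular values $s_i$ of their difference:
\begin{equation}\label{eq:dist}
d(X,Y)=\frac1q\sum_{i=1}^q\min\{1,s_i(X-Y)\}
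=\frac1q\min_{X-Y=X_1+X_2}\big(\rank X_1+\|X_2\|_*\big).
\end{equation}
The second equality follows from Weyl's inequality and a split of the singular value decomposition. It shows that $d$ is a metric and that $d(X,Y)\le\|X-Y\|_F/\sqrt q$.

For $0<\epsilon\le1$, at most a fraction $d(X,Y)/\epsilon$ of the singular values of $X-Y$ exceed $\epsilon$. For symmetric $X$, let $\nu(X)$ be its empirical eigenvalue distribution, and let $d_{\rm L}$ be the L\'evy distance. Taking $\epsilon=\sqrt{d(X,Y)}$ gives
\begin{equation}\label{eq:levy}
d_{\rm L}\big(\nu(X),\nu(Y)\big)\le\sqrt{d(X,Y)} .
\end{equation}

\subsubsection{Case 1: The Population Curvature}

In the next two lemmas, $z$ and $z'$ are $\Lambda$-Lipschitz functions of the same standard Gaussian vector, with values in $\R^r$. Their means $\mu,\mu'$ have norm at most $m$. The first lemma shows that factorization is accurate against any random matrix of bounded spectral norm.

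\begin{lemma}\label{lem:dec}
Let $\Gamma$ be a random $r\times r$ matrix with $\|\Gamma\|\le\tau$, which may depend on $z,z'$ in any way. Then
\[
\big\|\E[zz'^\top\otimes\Gamma]-\E[zz'^\top]\otimes\E\Gamma\big\|_*\le2\tau\Lambda r(\Lambda\sqrt r+m).
\]
\end{lemma}

Applying this lemma with $\Gamma=gg^\top$ gives nothing useful, since that matrix has norm of order $n$. We apply it instead to a product of two Jacobians. Let $\sT$ be the permutation matrix with $\sT(y\otimes y')=y'\otimes y$, let $\Sigma=\E\,zz'^\top$, and define
\begin{equation}\label{eq:defect}
\cE(z,z')=\Cov(z\otimes z,\,z'\otimes z')-(I+\sT)\big(\Sigma\otimes\Sigma-\mu\mu'^\top\otimes\mu\mu'^\top\big).
\end{equation}
This definition makes sense for any random vectors with finite fourth moments. Isserlis' formula says that $\cE=0$ when they are jointly Gaussian.

\begin{lemma}\label{lem:wick}
We have $\|\cE(z,z')\|_*\le8\Lambda^3r(\Lambda\sqrt r+m)$.
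\end{lemma}

When $\Lambda=O(1)$ and $m=O(\sqrt r)$, this bound is $O(r^{3/2})$ for a matrix of order $r^2$. Back-propagated derivatives need not be Lipschitz, so we approximate them.

Fix $1\le\beta\le n^{1/8}$ and put $\eta=\beta^{-8}$. Let $\psi$ agree with $\sigma'$ outside $(-\eta,\eta)$ and interpolate linearly inside. Let $\clip$ project each coordinate onto $[-\beta,\beta]$. Define $\tilde e,\tilde g$ by the recursion \eqref{eq:back}, with its middle equation replaced by
\[
\tilde g^l_t=\psi(h^l_t)\odot\clip(\tilde e^l_t).
\]
The forward pass is unchanged.

\begin{lemma}\label{lem:smooth}
Suppose that Assumptions~\ref{as:data} and~\ref{as:net} hold.

i) The vectors $a^l_t$, $g^l_t$ and $\tilde g^l_t$ have norm at most $C\sqrt n$. As functions of $\xi$, $a^l_t$ is $C$-Lipschitz and $\tilde g^l_t$ is $C\beta^9$-Lipschitz.

ii) Under any law of $x$ for which Assumption~\ref{as:reg} holds,
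$|\cT|^{-1}\sum_t\E\|g^l_t-\tilde g^l_t\|^2\le Cn/\beta^2$.
\end{lemma}

These lemmas lead to our main result.

\begin{theorem}[Structure of the curvature]\label{thm:main}
Under Assumptions~\ref{as:data}--\ref{as:reg}, for every image size,
\[
d(F,K+S)\le Cn^{-1/38}.
\]
If $\sigma'$ is continuous, Assumption~\ref{as:reg}b is not needed and the bound is $Cn^{-1/6}$. If in addition $|e^l_{t,i}|\le\kappa$ for all $l,t,i$ and all inputs, the bound is $Cn^{-1/2}$. The same bounds hold for $d(F^l,K^l+S^l)$.
\end{theorem}

Under these assumptions, the independence approximation is asymptotically exact if and only if $d(S,0)\to0$. By \eqref{eq:order}, it also cannot underestimate the bulk curvature by more than a factor of two: for fixed $\epsilon>0$, the inequality $F\preceq2K+\epsilon I$ holds on a subspace of codimension $o(p)$.

\citet{martens2015} note that activations and loss derivatives are uncorrelated when labels are sampled from the model. This does not remove $S$. Sampling a label multiplies $g$ by an independent centered scalar of unit variance, which erases the cross-moment but leaves $F$ unchanged. In their expansion, $S$ is therefore part of the higher cumulants.

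The theorem extends to several outputs and to losses such as the cross entropy.

\begin{corollary}\label{cor:loss}
Let $\phi_1,\dots,\phi_k$, with $k\le\kappa$, share their hidden layers and each satisfy Assumptions~\ref{as:data}--\ref{as:reg}. Let $w$ be the Hessian of the loss with respect to the outputs. Suppose that $0\preceq w\preceq\kappa I$, with arbitrary dependence on the input and label. Then
\[
d\Big(\E\sum_{i,j}w_{ij}\nabla\phi_i\nabla\phi_j^\top,\ \sum_i\big(K_{(i)}+S_{(i)}\big)\Big)\le Cn^{-1/38},
\]
where $K_{(i)},S_{(i)}$ belong to the $i$th entry of $(\E w)^{1/2}(\phi_1,\dots,\phi_k)^\top$, with $\E w$ held constant.
\end{corollary}

\subsubsection{Case 2: A Finite Training Set}

We return to one output and squared loss, and draw $N$ independent inputs. Define $F_N,K_N,S_N$ by \eqref{eq:FKS}, with the empirical distribution in place of the law of $x$.

Let $\Theta$ be the set of parameters $\theta=(W_l,b_l,v)_l$ that satisfy Assumption~\ref{as:net}. Let $\Theta_N\subseteq\Theta$ be the random subset on which Assumption~\ref{as:reg} holds for the empirical distribution. Membership in $\Theta_N$ can be checked from the weights and one pass over the training set.

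To include preconditioners, let $\mathcal M$ be a deterministic family of $q\times p$ matrices of norm at most $\kappa$, where $n^2\le q\le p$. We call $\mathcal M$ \emph{small} if, for every fixed $\epsilon>0$, it has an $\epsilon$-net in spectral norm with $e^{o(n^3)}$ elements.

For a law $\nu$ on $[0,\infty)$, let $\MP_\gamma[\nu]$ be the limiting spectrum of a Gaussian sample covariance matrix with population spectrum $\nu$ and dimension-to-sample ratio $\gamma$. This is the free multiplicative convolution of $\nu$ with the Marchenko--Pastur law. We set $\MP_0[\nu]=\nu$.

\begin{theorem}[Spectrum on the training set]\label{thm:sample}
Suppose that Assumption~\ref{as:data} holds, the architecture is as in Assumption~\ref{as:net}, $|\cT|\le\kappa$, and $\mathcal M$ is small. If $n\to\infty$ and $q/N\to\gamma\in[0,\infty)$, then in probability
\[
\sup_{\theta\in\Theta_N}\ \sup_{M\in\mathcal M}\
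d_{\rm L}\Big(\nu(MF_NM^\top),\ \MP_\gamma\big[\nu\big(M(K_N+S_N)M^\top\big)\big]\Big)\longrightarrow0 .
\]
If $\gamma=0$, then also $\sup_{\theta\in\Theta_N}d(F_N,K_N+S_N)\to0$ in probability.
\end{theorem}

With $M=I$, the theorem gives the bulk spectrum of $F_N$. Its nonzero eigenvalues are those of the neural tangent kernel matrix of the filter weights, divided by $N$.

We may also let $M$ select one layer and multiply it by an arbitrary Kronecker product of bounded norm. This family has $O(n^2)$ parameters, so it is small. The theorem then gives the preconditioned spectrum for any bounded factors, including factors that K-BFGS has built from the same data.

Uniformity is possible because spectral statistics deviate from their means with probability $e^{-\Omega(n^3)}$, while the weights have nets of size only $e^{O(n^2\log n)}$.

\section{When Is the Kronecker Approximation Exact?}

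Symmetry and weight sharing can each remove the exchange term, at any fixed depth.

\begin{theorem}\label{thm:yes}
Suppose that Assumptions~\ref{as:data} and~\ref{as:net} hold.

i) (Symmetry) If $\sigma$ is odd, the biases vanish, and $x$ has the same law as $-x$, then $S=0$.

ii) (Weight sharing) Suppose that the padding is circular and the law of $x$ is shift-invariant. Fix the filters and biases, and let all entries $v_{t,i}$ be independent uniform signs. Then, for every layer $l$,
\[
\E_v\,d(S^l,0)\le C\big(n^{-1/2}+|\cT|^{-1/2}\big).
\]
For the last layer, moreover,
\[
\E_v\,d(K^L,A\otimes G)\le C\big(n^{-1}+\sqrt{n/|\cT|}\big).
\]
If Assumption~\ref{as:reg}b also holds, then $d(F^l,K^l)\to0$ in probability as $n,|\cT|\to\infty$. If in addition $|\cT|/n\to\infty$, then $d(F^L,A\otimes G)\to0$ in probability.
\end{theorem}

For example, consider a fully-connected $\tanh$ network without biases on symmetric data. By part~i) and Theorem~\ref{thm:main}, the product \eqref{eq:kfac} is asymptotically exact in every layer, at all weights that satisfy Assumptions~\ref{as:net} and~\ref{as:reg}a.

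With ReLU and average pooling, the exchange term can survive however large the image is. A better choice of factors does not help, because $S$ is almost orthogonal to every Kronecker product. Below, Kronecker factors have the same sizes as $A$ and $G$.

\begin{theorem}\label{thm:no}
Let $L=1$, $R\le\kappa$ and $n\le n_0,n_1\le\kappa n$. Let $\cT$ be a torus with sides at least $2R+1$. Take $\sigma$ to be ReLU, $b_1=0$, and $v_t=v\in\{\pm1\}^{n_1}$ for all $t$. Let the pixels be independent standard Gaussian vectors, projected onto the ball of radius $2\sqrt{n_0}$. Let $W_1$ be any matrix with unit rows and $\|W_1\|\le\kappa$. For $n\ge C$, we have $d(F,X)\ge c$ in both of the following cases:

i) $X$ is any single Kronecker product;

ii) $X$ is a sum of at most $cn^2$ Kronecker products and $\|X\|\le\kappa$.
\end{theorem}

The count in part~ii) has the largest possible order, since every matrix of this size is a sum of $n_1^2$ Kronecker products. By contrast, $K+S$ here consists of boundedly many ordinary and transposed products.

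\section{An Exchange-corrected Preconditioner}

Consider layer $l$ of a fully-connected network with one output. Then $K^l=A\otimes G$, and $S^l$ acts by $V\mapsto BV^\top B$, where $B=\E\,ga^\top$. For a damping value $0<\lambda\le1$, let
\[
A_\lambda=A+\lambda I,\qquad G_\lambda=G+\lambda I,\qquad
P=A_\lambda\otimes G_\lambda,\qquad F_\lambda=F^l+P-A\otimes G .
\]
Thus $P$ is the damped KFAC matrix, and $F_\lambda$ is the true block with the same damping added.

Take a full singular value decomposition $G_\lambda^{-1/2}BA_\lambda^{-1/2}=U_0DZ_0^\top$. Its singular values $\rho_1,\dots,\rho_k$, where $k=\min\{n_l,n_{l-1}\}$, are damped, uncentered canonical correlations between $g$ and $a$. Put $U=G_\lambda^{-1/2}U_0$ and $Z=A_\lambda^{-1/2}Z_0$.

\begin{theorem}\label{thm:fc}
In this setting, suppose that Assumptions~\ref{as:data}--\ref{as:reg} hold, and let $\epsilon_n=C\lambda^{-2}n^{-1/38}$.

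i) (KFAC spectrum) The matrix $P^{-1/2}F_\lambda P^{-1/2}$ is within $d$-distance $\epsilon_n$ of a symmetric matrix with eigenvalues
\[
1\pm\rho_i\rho_j\quad(i<j\le k),\qquad 1+\rho_i^2\quad(i\le k),
\]
and all other eigenvalues equal to $1$.

ii) (Correction) We have $P+S^l\succeq\lambda^2I$ and
\[
d\big((P+S^l)^{-1/2}F_\lambda(P+S^l)^{-1/2},\,I\big)\le\epsilon_n .
\]

iii) (Inversion) The solution of $(P+S^l)\vect(V)=\vect(Y)$ is $V=UXZ^\top$, where, with $Y'=U^\top YZ$,
\begin{equation}\label{eq:inverse}
X_{ij}=\frac{Y'_{ij}-\rho_i\rho_jY'_{ji}}{1-\rho_i^2\rho_j^2}\quad\text{if }i,j\le k,
\qquad X_{ij}=Y'_{ij}\quad\text{otherwise.}
\end{equation}
\end{theorem}

The correction needs one further statistic, $B$, which has the size of the weight matrix. Storage is $O(n^2)$, and both the factorization and each step take $O(n^3)$ operations, as in KFAC. Similar $2\times2$ systems arise in quasi-Newton methods for independent component analysis \citep{ablin2018}.

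As an example, take the model of Theorem~\ref{thm:no} with $|\cT|=1$, $R=0$ and an orthogonal matrix $W_1$. Up to exponentially small errors,
\[
A=I,\qquad G=\tfrac14(I+vv^\top),\qquad B=(2\pi)^{-1/2}\diag(v)W_1 .
\]
As $n\to\infty$ and then $\lambda\to0$, all but one of the $\rho_i^2$ tend to $2/\pi$. KFAC therefore leaves two equal clusters of eigenvalues, at $1-2/\pi$ and $1+2/\pi$. The corrected preconditioner merges them at $1$.

\section{Conclusion}

Under our assumptions, the independence step behind Kronecker-factored methods misses exactly one term of the bulk curvature. That term is explicit and is dominated by the direct term. Whether it matters depends on the activation function and on how the spatial locations are read out.

The analysis has limits. It is informative when the data vary in a number of directions comparable to the width. Its constants grow with depth, and its rate for ReLU is slow. We have not treated batch normalization, the outlying eigenvalues, or the part of the Hessian beyond the Gauss--Newton matrix. We have also not tested whether the correction speeds up training.

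\appendix

\section{Proofs of the Lemmas}

We write $z^\circ=z-\E z$ and use two standard Gaussian facts. The first is the Poincar\'e inequality $\Var f(\xi)\le\E\|\nabla f(\xi)\|^2$. It implies that a $\Lambda$-Lipschitz vector has covariance at most $\Lambda^2I$.

For the second, let $\xi'$ be an independent copy of $\xi$ and put $\xi_s=s\xi+\sqrt{1-s^2}\,\xi'$. If the vector-valued functions $f_1,f_2$ and their weak Jacobians are square integrable, then
\begin{equation}\label{eq:interp}
\E\,f_1(\xi)f_2(\xi_s)^\top=\E f_1\,\E f_2^\top+\int_0^s\E\,Df_1(\xi)Df_2(\xi_{s'})^\top\,ds',\qquad 0\le s\le1 .
\end{equation}
This can be checked term by term in the Hermite expansion.

\subsection{Proof of Lemma~\ref{lem:dec}}

\begin{proof}
Let $X$ be a centered random array with $\Var\langle Z,X\rangle\le\alpha^2\|Z\|_F^2$ for every fixed $Z$. For a scalar random variable $\zeta$, Cauchy--Schwarz gives $\|\E[X\zeta]\|_F^2\le\alpha^2\E\zeta^2$. Summing over the entries of any random array $\Gamma$, we obtain
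\begin{equation}\label{eq:bessel}
\|\E[X\otimes\Gamma]\|_F\le\alpha\big(\E\|\Gamma\|_F^2\big)^{1/2}.
\end{equation}
For the matrix $\Gamma$ in the lemma, the right side is at most $\alpha\tau\sqrt r$. Now write
\[
zz'^\top-\E\,zz'^\top=X_0+\mu(z'^\circ)^\top+z^\circ\mu'^\top,\qquad
X_0=z^\circ(z'^\circ)^\top-\E\,z^\circ(z'^\circ)^\top .
\]
Two applications of the Poincar\'e inequality give
\begin{equation}\label{eq:quad}
\Var\big((z^\circ)^\top Zz'^\circ\big)
\le2\Lambda^2\big(\E\|Zz'^\circ\|^2+\E\|Z^\top z^\circ\|^2\big)
\le4\Lambda^4\|Z\|_F^2 .
\end{equation}
Hence $\|\E[X_0\otimes\Gamma]\|_F\le2\Lambda^2\tau\sqrt r$. This matrix has order $r^2$, so its nuclear norm is at most $2\Lambda^2\tau r^{3/2}$.

Next, $\E[\mu(z'^\circ)^\top\otimes\Gamma]=(\mu\otimes I)\,\E[(z'^\circ)^\top\otimes\Gamma]$ has rank at most $r$. By \eqref{eq:bessel} with $\alpha=\Lambda$, its Frobenius norm is at most $m\Lambda\tau\sqrt r$. Its nuclear norm is therefore at most $m\Lambda\tau r$. The same bound holds for the third term, and the three bounds add up to the claim.
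\end{proof}

\subsection{Proof of Lemma~\ref{lem:wick}}

\begin{proof}
The product rule gives $D(z\otimes z)=(I+\sT)(z\otimes Dz)$. Put
\[
\Gamma_s=Dz(\xi)Dz'(\xi_s)^\top,\qquad\Sigma_s=\E\,z(\xi)z'(\xi_s)^\top .
\]
By \eqref{eq:interp},
\begin{equation}\label{eq:covrep}
\Cov(z\otimes z,z'\otimes z')=(I+\sT)\int_0^1\E\big[z(\xi)z'(\xi_s)^\top\otimes\Gamma_s\big]\,ds\ (I+\sT).
\end{equation}
The same identity shows that $\Sigma_s$ is absolutely continuous, with derivative $\dot\Sigma_s=\E\Gamma_s$. Its endpoints are $\Sigma_0=\mu\mu'^\top$ and $\Sigma_1=\Sigma$.

Both $z(\xi)$ and $z'(\xi_s)$ are $\Lambda$-Lipschitz in $(\xi,\xi')$, and $\|\Gamma_s\|\le\Lambda^2$. Also $\|I+\sT\|=2$. By Lemma~\ref{lem:dec}, replacing the integrand by $\Sigma_s\otimes\dot\Sigma_s$ changes \eqref{eq:covrep} by at most $8\Lambda^3r(\Lambda\sqrt r+m)$ in nuclear norm.

Finally, $(X\otimes Y)\sT=\sT(Y\otimes X)$ and $(I+\sT)\sT=I+\sT$. Therefore
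\[
(I+\sT)(\Sigma_s\otimes\dot\Sigma_s)(I+\sT)
=(I+\sT)\big(\Sigma_s\otimes\dot\Sigma_s+\dot\Sigma_s\otimes\Sigma_s\big)
=(I+\sT)\frac{d}{ds}(\Sigma_s\otimes\Sigma_s).
\]
Its integral over $[0,1]$ is the matrix subtracted in \eqref{eq:defect}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
i) Forward induction bounds the norms of $a^l_t,h^l_t,y^l_t$ by $C\sqrt n$ and their Lipschitz constants by $C$. We have $|\sigma'|,|\psi|\le\kappa$, and clipping does not increase norms. Backward induction then bounds $\|g^l_t\|$ and $\|\tilde g^l_t\|$ by $C\sqrt n$. Since $\psi$ is $\kappa/\eta$-Lipschitz,
\[
\operatorname{Lip}(\tilde g^l_t)\le\frac{\kappa\beta}{\eta}\operatorname{Lip}(h^l_t)+\kappa\operatorname{Lip}(\tilde e^l_t)
\le C\beta^9+C\max_{t'}\operatorname{Lip}(\tilde g^{l+1}_{t'}).
\]
The last term is absent for $l=L$, so induction gives the claim.

ii) Omitting indices, we have
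\[
g-\tilde g=(\sigma'-\psi)(h)\odot e+\psi(h)\odot(e-\clip e)+\psi(h)\odot(\clip e-\clip\tilde e).
\]
Take mean squares over the input and a uniformly random pair $(t,i)$. Since $\eta\ge1/n$, Assumption~\ref{as:reg}b and Markov's inequality give $\Pr(|h|<\eta)\le\kappa\sqrt{2\eta}$. By Cauchy--Schwarz and Assumption~\ref{as:reg}a, the first term has mean square at most $C\eta^{1/4}=C/\beta^2$.

The second term has mean square at most $\kappa^2\E e^4/\beta^2\le C/\beta^2$. The third vanishes for $l=L$. For $l<L$, its mean square is at most $C$ times that of $g^{l+1}-\tilde g^{l+1}$. Backward induction completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:loss}}

Let $z_t=(a^1_t,\dots,a^L_t,g^1_t,\dots,g^L_t)\in\R^r$, where $r\le Cn$. Let $\Pi$ select the coordinates of $z_t\otimes z_t$ that form the vectors $a^l_t\otimes g^l_t$. Then
\[
u(x,x')=|\cT|^{-1/2}\sum_t\Pi\big(z_t(x)\otimes z_t(x')\big).
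\]
With $\Sigma_{t,t'}=\E\,z_tz_{t'}^\top$, it follows that
\begin{equation}\label{eq:Q}
Q:=K+S=\frac1{|\cT|}\sum_{t,t'}\Pi(I+\sT)(\Sigma_{t,t'}\otimes\Sigma_{t,t'})\Pi^\top .
\end{equation}
A tilde on any of these objects means that $\tilde g$ replaces $g$.

The vectors $z_t,\tilde z_t$ depend only on pixels within distance $2LR$ of $t$. Call two locations \emph{near} if their distance is at most $\kappa+4LR$. Each location is near at most $C$ others. Locations that are not near use disjoint coordinates of $\xi$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $m_1=\E\,u(x,x)$ and $m_0=\E\,u(x,x')$. From \eqref{eq:defect} and \eqref{eq:Q}, we obtain the exact identity
\begin{equation}\label{eq:identity}
F-Q=m_1m_1^\top-2m_0m_0^\top+\frac1{|\cT|}\sum_{t,t'}\Pi\,\cE(z_t,z_{t'})\,\Pi^\top .
\end{equation}
The first two terms have total rank at most two. Since $\cE$ vanishes on independent vectors, only the at most $C|\cT|$ near pairs contribute to the sum. The same statements hold with tildes.

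The matrix $\Pi\cE(\tilde z_t,\tilde z_{t'})\Pi^\top$ is homogeneous of degree two in the $\tilde g$-components. Dividing these components by $\beta^9$ makes $\tilde z_t$ a $C$-Lipschitz vector of norm at most $C\sqrt n$. Lemma~\ref{lem:wick} thus gives
\begin{equation}\label{eq:pair}
\|\Pi\,\cE(\tilde z_t,\tilde z_{t'})\,\Pi^\top\|_*\le C\beta^{18}n^{3/2}.
\end{equation}
In particular, Assumptions~\ref{as:data} and~\ref{as:net} alone imply
\begin{equation}\label{eq:surrogate}
d(\tilde F,\tilde Q)\le C\beta^{18}n^{-1/2}.
\end{equation}

It remains to remove the tildes. The matrix $\cE(z_t,z_{t'})$ is a signed sum of boundedly many terms $\E(y_1\otimes y_2)(y_3\otimes y_4)^\top$. Here each $y_i$ is $z_t$ or $z_{t'}$, evaluated at one of four independent inputs. The nuclear norm of the integrand is $\prod_i\|y_i\|$. Replacing one factor at a time gives
\[
\|\cE(z_t,z_{t'})-\cE(\tilde z_t,\tilde z_{t'})\|_*
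\le Cn^{3/2}\big(\E\|z_t-\tilde z_t\|+\E\|z_{t'}-\tilde z_{t'}\|\big).
\]
Sum over near pairs and divide by $|\cT|$. By Lemma~\ref{lem:smooth}ii) and Cauchy--Schwarz, the result is at most $Cn^2/\beta$. Together with \eqref{eq:dist}, \eqref{eq:identity} and \eqref{eq:pair}, this yields
\[
d(F,Q)\le C\big(n^{-2}+\beta^{-1}+\beta^{18}n^{-1/2}\big).
\]
Choosing $\beta=n^{1/38}$ proves the first bound.

If $\sigma'$ is continuous, use $\psi=\sigma'$. The first error term in the proof of Lemma~\ref{lem:smooth}ii) disappears, and the Lipschitz bound becomes $C\beta$. Thus $\beta^{18}$ is replaced by $\beta^2$, and we choose $\beta=n^{1/6}$. If also $|e^l_{t,i}|\le\kappa$, then clipping at $\kappa$ gives $\tilde g=g$, so the error is at most $Cn^{-1/2}$.

Passing to a diagonal block increases neither rank nor nuclear norm. Each block has order at least $n^2\ge cp$, which proves the last assertion.
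\end{proof}

\subsection{Proof of Corollary~\ref{cor:loss}}

\begin{proof}
Write $u_i=\nabla\phi_i$ and take $\beta=n^{1/38}$. Each entry of $(\E w)^{1/2}(\phi_1,\dots,\phi_k)^\top$ satisfies our assumptions with a larger constant. Theorem~\ref{thm:main} therefore proves the claim with $\E w$ in place of $w$. It remains to bound $d(\E[w_{ij}^\circ u_iu_j^\top],0)$ for each $i,j$.

Centering $u_i$ and $u_j$ changes this matrix by rank at most two. Since only near locations are correlated, Lemma~\ref{lem:smooth} gives
\[
\E\|u_i^\circ\|^2+\E\|\tilde u_i^\circ\|^2\le Cn^2,\qquad
\E\|u_i^\circ-\tilde u_i^\circ\|^2\le Cn^2/\beta^2 .
\]
Replacing $u_i^\circ,u_j^\circ$ by $\tilde u_i^\circ,\tilde u_j^\circ$ thus costs at most $Cn^2/\beta$ in nuclear norm.

Each coordinate of $\xi$ affects at most $C$ locations. By Lemma~\ref{lem:smooth}i) and Cauchy--Schwarz over $t$, the vector $\tilde u_i$ is $C\beta^9\sqrt n$-Lipschitz. For $\|Z\|\le1$, the Poincar\'e inequality now gives
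\[
\Var\big((\tilde u_i^\circ)^\top Z\tilde u_j^\circ\big)\le C\beta^{18}n^3 .
\]
The variable $w_{ij}^\circ$ is centered and bounded. By duality between the spectral and nuclear norms,
\[
\big\|\E[w_{ij}^\circ\tilde u_i^\circ(\tilde u_j^\circ)^\top]\big\|_*\le C\beta^9n^{3/2}.
\]
Dividing these errors by $p$ proves the corollary.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}

We use Theorem~1.1 of \citet{bai2008} in the following form. Let $X_1,\dots,X_N\in\R^q$ be independent and identically distributed, with second moment $\Sigma$. Suppose that $q/N\to\gamma\in(0,\infty)$, that $\|\Sigma\|$ is bounded, and that $\nu(\Sigma)$ converges weakly to a law $\nu_*$. Suppose also that $\Var(X_1^\top ZX_1)=o(N^2)$ for every deterministic sequence $Z$ of bounded norm. Then $\nu(N^{-1}\sum_iX_iX_i^\top)$ converges weakly to $\MP_\gamma[\nu_*]$, almost surely.

We also use that $\MP_\gamma$ preserves the mean and is weakly continuous \citep[see][]{bercovici1993}. It is therefore uniformly continuous in $d_{\rm L}$ on the compact set $\mathcal P$ of laws on $[0,\infty)$ with mean at most $C$.

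\begin{proof}
Since $|\cT|\le\kappa$, both $u$ and $\tilde u$ have norm at most $Cn$. All spectral laws below therefore lie in a set $\mathcal P$ that does not depend on $\beta$. Fix $\beta\ge1$, and let $C_\beta$ denote constants that may also depend on $\beta$. Note that $N=\Omega(n^2)$.

\medskip\noindent\textbf{Step 1: uniform concentration.}
Stack the vectors $\tilde z_t$ into $\tilde z$. Let $\tilde\Sigma$ and $\tilde\Sigma_N$ be its population and empirical second moments. Let $\mathbf U$ have columns $\tilde u(x_i,x_i)$, $i=1,\dots,N$. For a fixed bounded $1$-Lipschitz function $\varphi$, consider
\[
T_1=\frac{\|\tilde\Sigma_N-\tilde\Sigma\|_*}{n},\qquad
T_2=\frac{\|\tilde F_N-\tilde F\|_*}{p},\qquad
T_3=\frac1q\sum_{j=1}^q\varphi\big(s_j(N^{-1/2}M\mathbf U)\big),
\]
where the singular values are padded with zeros if necessary.

Each $T_j$ is $C_\beta/\sqrt{nN}$-Lipschitz in the $N$ stacked Gaussian vectors. To see this, suppose that a vector has norm at most $b$ and Lipschitz constant $\Lambda$. By Cauchy--Schwarz, its empirical second moment is $2b\Lambda/\sqrt N$-Lipschitz in nuclear norm. For $T_1$, take $(b,\Lambda)=(C\sqrt n,C_\beta)$. For $T_2$, take $(b,\Lambda)=(Cn,C_\beta\sqrt n)$. For $T_3$, the matrix $N^{-1/2}M\mathbf U$ is $C_\beta\sqrt{n/N}$-Lipschitz in Frobenius norm, and Mirsky's inequality for singular values contributes a factor $q^{-1/2}\le1/n$.

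Gaussian concentration gives, for fixed $\theta$ and $M$,
\[
\Pr(|T_j-\E T_j|>\epsilon)\le2\exp(-\epsilon^2nN/C_\beta).
\]
As a function of $\theta\in\Theta$, the vector $\tilde z$ is built from boundedly many Lipschitz and bilinear maps whose arguments are polynomially bounded in $n$. Hence each $T_j$ is $C_\beta n^C$-Lipschitz in $\theta$, uniformly in the data. Also, $T_3$ is $C$-Lipschitz in $M$ in spectral norm, because $\|\mathbf U\|_F\le Cn\sqrt N$.

The set $\Theta$ has dimension $O(n^2)$ and polynomial diameter. Thus a net of $e^{O(n^2\log n)+o(n^3)}$ pairs $(\theta,M)$ approximates all three statistics within $\epsilon$. Since $nN=\Omega(n^3)$, a union bound gives
\begin{equation}\label{eq:unif}
\sup_{\theta\in\Theta,\,M\in\mathcal M}|T_j-\E T_j|\to0\quad\text{in probability},\qquad j=1,2,3 .
\end{equation}

\medskip\noindent\textbf{Step 2: second moments.}
The empirical second moment of a vector $X$ has mean squared Frobenius error at most $\E\|X\|^4/N$. Therefore
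\begin{equation}\label{eq:means}
\E T_1\le C\sqrt{n/N},\qquad\E T_2\le Cn/\sqrt N .
\end{equation}
The nuclear norm is multiplicative under Kronecker products, and $\|\tilde\Sigma\|_*,\|\tilde\Sigma_N\|_*\le Cn$. By \eqref{eq:Q}, $\|\tilde Q_N-\tilde Q\|_*\le Cn^2T_1$. Combining this with \eqref{eq:surrogate}, \eqref{eq:unif} and \eqref{eq:means}, we get
\begin{equation}\label{eq:popQ}
\sup_{\theta\in\Theta}d(\tilde F,\tilde Q_N)\to0\quad\text{in probability}.
\end{equation}

\medskip\noindent\textbf{Step 3: the spectral law when $\gamma>0$.}
Let $X$ be the centered version of $|\cT|^{-1/2}\sum_t\Pi(\tilde z_t^\circ\otimes\tilde z_t^\circ)$. By \eqref{eq:quad}, $\|\E XX^\top\|\le C_\beta$. The vector $X$ has norm at most $Cn$ and is $C_\beta\sqrt n$-Lipschitz. The Poincar\'e inequality then gives
\[
\Var(X^\top ZX)\le C_\beta\|Z\|^2n^3 ,
\]
which is $o(N^2)$ for bounded $Z$. The same bounds hold for $MX$.

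The difference $\tilde u(x,x)-X$ is a constant plus terms of the form $\Pi(\E\tilde z_t\otimes y)$ and $\Pi(y\otimes\E\tilde z_t)$. It therefore lies in a deterministic subspace of dimension $O(n)$. Replacing $\tilde u$ by $X$ changes both the empirical and the population second moment by rank $O(n)=o(q)$.

Take any deterministic sequence $(\theta,M)$. Every subsequence has a further subsequence along which $\nu(M\E[XX^\top]M^\top)$ converges. Along it, the theorem of Bai and Zhou applies to $MX$. By the rank bound and the continuity of $\MP_\gamma$,
\[
\E T_3-\int\varphi(\sqrt s)\,d\MP_\gamma\big[\nu(M\tilde FM^\top)\big](s)\longrightarrow0 .
\]
Since the sequence was arbitrary, this convergence is uniform over $\Theta\times\mathcal M$. By \eqref{eq:unif}, it holds uniformly in probability with $T_3$ in place of $\E T_3$.

The functions $s\mapsto\varphi(\sqrt s)$ separate the points of the compact set $\mathcal P$. Hence finitely many of them control $d_{\rm L}$ to any prescribed accuracy, and
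\begin{equation}\label{eq:mp}
\sup_{\theta\in\Theta,\,M\in\mathcal M}
d_{\rm L}\Big(\nu(M\tilde F_NM^\top),\MP_\gamma\big[\nu(M\tilde FM^\top)\big]\Big)\to0
\quad\text{in probability}.
\end{equation}

\medskip\noindent\textbf{Step 4: removing the smoothing.}
For $\theta\in\Theta_N$, apply Lemma~\ref{lem:smooth}ii) to the empirical distribution. The mean norm of $u-\tilde u$ is at most $Cn/\beta$, whether the two arguments are equal or independent. By \eqref{eq:FKS},
\begin{equation}\label{eq:unsmooth}
d(F_N,\tilde F_N)+d(Q_N,\tilde Q_N)\le C/\beta ,
\end{equation}
where $C$ does not depend on $\beta$.

By \eqref{eq:dist}, the map $Y\mapsto MYM^\top$ increases $d$ by at most a factor $C$. For $\gamma>0$, combine \eqref{eq:levy} and \eqref{eq:popQ}--\eqref{eq:unsmooth} with the uniform continuity of $\MP_\gamma$. Letting first $n\to\infty$ and then $\beta\to\infty$ proves the claim.

For $\gamma=0$, equations \eqref{eq:unif} and \eqref{eq:means} give $\sup_\theta T_2\to0$ in probability. With \eqref{eq:popQ} and \eqref{eq:unsmooth}, this shows that $\sup_{\theta\in\Theta_N}d(F_N,Q_N)\to0$. The spectral statement follows from \eqref{eq:levy}.
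\end{proof}

\section{Proofs of Theorems~\ref{thm:yes} and~\ref{thm:no}}

\subsection{Proof of Theorem~\ref{thm:yes}}

\begin{proof}
i) Every $a^l_t$ is odd in $x$, and every $g^l_t$ is even. Replacing $x$ by $-x$ changes the sign of $u(x,x')$ and leaves $u(x',x)$ unchanged. Hence $S=-S$.

ii) Fix a layer. By shift invariance, $\mu=\E a_t$ does not depend on $t$. Replacing $a_t$ by $a_t-\mu$ in the definition of $u$ changes this layer's component by a vector in $\mu\otimes\R^{n_l}$. It therefore changes $K^l$, $S^l$ and $A\otimes G$ by rank at most $2n_l$. We make this replacement, at a cost of $C/n$ in $d$. Now $A_{t,t'}$ and $B_{t,t'}$ vanish unless $t,t'$ are near.

Let $S_{t,t'}$ be the matrix of the map $V\mapsto B_{t,t'}V^\top B_{t',t}$. Inequality \eqref{eq:bessel} gives $\|B_{t,t'}\|_F\le C\sqrt n$, so $\|S_{t,t'}\|_F\le Cn$. For near $t,t'$, this matrix depends only on the vectors $v_s$ with $s$ within distance $C$ of $t$. Each such term is thus independent of all but $C$ others, and
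\[
\E_v\|S^l-\E_vS^l\|_F^2\le Cn^2/|\cT| .
\]

To bound the mean, write $g_t(x)=\Gamma_t(x)v$. The matrix $\Gamma_t(x)$ does not depend on $v$ and has norm at most $C$. Since $\E\,vv^\top=I$,
\[
\E_vS_{t,t'}=\E\big[a_t(x)a_{t'}(x')^\top\otimes\Gamma_t(x')\Gamma_{t'}(x)^\top\big].
\]
The first factor has mean zero. Lemma~\ref{lem:dec}, after padding with zeros to a common dimension, gives $\|\E_vS_{t,t'}\|_*\le Cn^{3/2}$. Hence $\|\E_vS^l\|_*\le Cn^{3/2}$, and the first bound follows.

For the last layer, shift invariance gives
\[
K^L-A\otimes G=\sum_{s\ne0}A_{0,s}\otimes\bar G_s,\qquad
(\bar G_s)_{ij}=\E\big[\sigma'(h^L_{0,i})\sigma'(h^L_{s,j})\big]\cdot\frac1{|\cT|}\sum_tv_{t,i}v_{t+s,j}.
\]
At most $C$ terms are nonzero, and $\|A_{0,s}\|_F\le C\sqrt n$. For $s\ne0$, the last average has second moment at most $2/|\cT|$. Thus $\E_v\|K^L-A\otimes G\|_F\le Cn^{3/2}|\cT|^{-1/2}$, which proves the second bound.

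Finally, $e^l_{t,i}$ is a linear form of norm at most $C$ in independent signs, so $\E_v(e^l_{t,i})^4\le C$. Assumption~\ref{as:reg}a holds with constant $C/\epsilon$, with probability at least $1-\epsilon$. Theorem~\ref{thm:main} and the triangle inequality give the two limits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:no}}

\begin{proof}
A given patch is changed by the projection with probability $e^{-\Omega(n)}$. Otherwise, each of its pre-activations equals a standard normal variable. Assumptions~\ref{as:data}--\ref{as:reg} therefore hold with a constant depending only on $\kappa$, and $d(F,K+S)\le Cn^{-1/38}$.

Since $\E a_t=0$, only near pairs contribute to \eqref{eq:blocks}. Removing the projection thus changes $K$ and $S$ by $e^{-\Omega(n)}$ in norm, uniformly in $|\cT|$. We compute them for Gaussian pixels.

\medskip\noindent\textbf{The direct term.}
We have $\E g_t=v/2$. Up to conjugation by $\diag(v)$, the covariance of $g_t$ is $(2\pi)^{-1}\arcsin(W_1W_1^\top)$, with $\arcsin$ applied entrywise. Entrywise multiplication by a correlation matrix does not increase the spectral norm. The power series of $\arcsin$ then gives $\|\Cov(g_t)\|\le\kappa^2/4$.

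Let $K_0$ be obtained from $K$ by centering $g_t$. Then $\rank(K-K_0)\le Cn$ and $\|K_0\|\le C$. By shift invariance, $K_0$ is a sum of at most $C$ Kronecker products. It suffices to bound $d(K_0+S,X)$ from below.

\medskip\noindent\textbf{The exchange term is large.}
Put $U_\delta=(2\pi)^{-1/2}\diag(v)W_{1,\delta}$ for $\delta\in\Delta$, and $U_\delta=0$ elsewhere on the torus. By Gaussian regression, the $\delta$-block of $B_{t,t'}$ is $U_{t'+\delta-t}$. In particular, $\|B_{t,t'}\|\le C$ and $\|S\|\le C$.

By \eqref{eq:blocks}, the $(\delta,\delta')$ block of $S$ is the map
\[
V\longmapsto\sum_{\alpha+\alpha'=\delta+\delta'}U_\alpha V^\top U_{\alpha'} .
\]
Its matrix has the same entries as $\sum_{\alpha+\alpha'=\delta+\delta'}U_\alpha\otimes U_{\alpha'}$, in another order. Keep one block for each value of $\delta+\delta'$, and let $\hat U(\omega)=\sum_\delta U_\delta e^{\mathrm i\omega\cdot\delta}$. Parseval's identity on the torus and Jensen's inequality give
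\begin{equation}\label{eq:large}
\|S\|_F^2\ge\frac1{|\cT|}\sum_\omega\|\hat U(\omega)\|_F^4
\ge\Big(\sum_\delta\|U_\delta\|_F^2\Big)^2=\frac{n_1^2}{4\pi^2}.
\end{equation}

\medskip\noindent\textbf{It is almost orthogonal to Kronecker products.}
The Frobenius inner product of the map $V\mapsto BV^\top B'$ with $A'\otimes G'$ equals $\tr(B^\top G'B'A')$. Hence
\[
|\langle S,A'\otimes G'\rangle|\le C\|A'\|_F\|G'\|_F .
\]
A sum $Y$ of $k$ Kronecker products can be written as a sum of at most $k$ mutually orthogonal ones \citep{vanloan1993}. By Cauchy--Schwarz,
\begin{equation}\label{eq:orth}
|\langle S,Y\rangle|\le C\sqrt k\,\|Y\|_F .
\end{equation}

\medskip\noindent\textbf{Part ii).}
Let $X$ be a sum of $k$ Kronecker products, and put $Z=K_0+S-X$. Since $\|Z\|\le C$, we have $\|Z\|_*\le Cp\,d(Z,0)$. Also $\|K_0-X\|_F\le Cn$. Using \eqref{eq:large} and \eqref{eq:orth},
\[
Cn^2d(Z,0)\ge\|S\|\,\|Z\|_*\ge\langle S,Z\rangle\ge\frac{n^2}{4\pi^2}-Cn\sqrt{k+C}.
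\]
The right side is at least $n^2/(8\pi^2)$ when $n$ is large and $k/n^2$ is below a small constant. This proves part~ii). The argument works for any fixed bound on $\|X\|$.

\medskip\noindent\textbf{Part i).}
Let $X=A'\otimes G'$, with factors of orders $q_1$ and $q_2$, and suppose that $\epsilon=d(K_0+S,X)<1$. At most $\epsilon p$ singular values of $X$ exceed $C_1=\|K_0+S\|+1\le C$.

Put $i=\lfloor\sqrt\epsilon\,q_1\rfloor+1$ and $j=\lfloor\sqrt\epsilon\,q_2\rfloor+1$. Since $ij>\epsilon p$, we have $s_i(A')s_j(G')\le C_1$. Set the first $i-1$ singular values of $A'$ and the first $j-1$ of $G'$ to zero. This changes $X$ by rank at most $2\sqrt\epsilon\,p$ and leaves a Kronecker product of norm at most $C_1$. The bounded case gives $\epsilon+2\sqrt\epsilon\ge c$, so $\epsilon$ is bounded below.
\end{proof}

\section{Proof of Theorem~\ref{thm:fc}}

\begin{proof}
Cauchy--Schwarz gives $|y^\top By'|^2\le(y^\top Gy)(y'^\top Ay')$ for all $y,y'$. Since $\lambda>0$, every $\rho_i$ is less than $1$. By construction,
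\[
U^\top G_\lambda U=I,\qquad Z^\top A_\lambda Z=I,\qquad U^\top BZ=D .
\]
Substituting $V=UXZ^\top$, we obtain
\[
U^\top\big(G_\lambda VA_\lambda+BV^\top B\big)Z=X+DX^\top D .
\]
Thus $P^{-1/2}(P+S^l)P^{-1/2}$ is orthogonally similar to the map $X\mapsto X+DX^\top D$. For $i<j\le k$, this map acts on $(X_{ij},X_{ji})$ by
\[
\begin{pmatrix}1&\rho_i\rho_j\\ \rho_i\rho_j&1\end{pmatrix}.
\]
It multiplies $X_{ii}$ by $1+\rho_i^2$ and fixes all other entries. This gives the eigenvalues in part~i) and the inverse \eqref{eq:inverse}.

Next, $F_\lambda-(P+S^l)=F^l-(K^l+S^l)$, so Theorem~\ref{thm:main} gives $d(F_\lambda,P+S^l)\le Cn^{-1/38}$. We have $P\succeq\lambda^2I$. By \eqref{eq:order}, also
\[
P+S^l\succeq P-A\otimes G\succeq\lambda^2I .
\]
Multiplication on both sides by $P^{-1/2}$ or by $(P+S^l)^{-1/2}$ preserves rank and increases the nuclear norm by at most a factor $\lambda^{-2}$. The distance bounds in parts~i) and~ii) now follow from \eqref{eq:dist}.
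\end{proof}

\end{document}
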